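# Continuous-in-time Limit for Bayesian Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning in an unknown Markov decision process (MDP) with $S$ states and $A$ actions, where $S$ and $A$ are fixed and the horizon $n$ tends to infinity. We consider Dirichlet priors with order $n$ pseudo-counts, and a class of correlated priors of width $n^{-1/2}$, centered at MDPs of bounded diameter. Whenever the rescaled planning problems and noise variances of the centers converge, the rescaled Bayes-optimal reward converges to the value of a Gaussian bandit. The associated Hamilton–Jacobi–Bellman (HJB) equation does not involve the current state, and no mixing assumption is needed. We then show that these limits govern the worst case over all MDPs with rewards in $[0,1]$ and diameter at most $D$. For all but countably many $D$, the minimax regret divided by $\sqrt n$ converges, and its limit is the supremum of the Bayesian regrets of the limiting bandits. For every $D$, the minimax regret is at most $(1.09+o(1))\sqrt{(D+1)SAn}$. The classical lower bound is therefore tight for large $n$, with no logarithmic factor.

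## 1 Introduction

Reinforcement learning extends the bandit problem by letting each action change the state of the system. A learner who wants information about an action must first travel to a state where that action is available.

In the Bayesian formulation, the optimal policy solves a dynamic program over the current state and the posterior (Duff, 2002; Ghavamzadeh et al., 2015). The size of this program grows with the horizon, with an exponent of order $S^2A$. In the frequentist formulation, Jaksch et al. (2010) proved that regret of order $\sqrt{DSAn}$ is unavoidable for MDPs of diameter $D$. Zhang and Ji (2019) and Boone and Zhang (2024) matched this bound up to factors logarithmic in $n$. To our knowledge, it was not known whether the minimax regret divided by $\sqrt n$ stays bounded.

For bandits, Zhu, Izzo and Ying (2022) formally derived an HJB equation as the large-horizon limit of the Bayesian dynamic program. They used it to build policies whose computational cost does not grow with the horizon. Two obstacles appear when there are states. The kernel that determines which allocations of effort are feasible is itself unknown. Moreover, even at diameter one, optimal policies can mix arbitrarily slowly, so the state cannot be averaged out by a mixing argument.

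We overcome both obstacles. Our contributions, for fixed $S$, $A$ and $D$, are the following.

- We prove a continuous-in-time limit for Bayesian reinforcement learning under local priors, such as Dirichlet priors with order $n$ pseudo-counts (Theorem 2). The limit has two variables per state–action pair. Its Hamiltonian is the optimal gain of a planning problem.
- We give an algorithm that transfers near-optimal policies from the limit to the MDP by solving planning problems with reward bonuses (Theorem 6).
- We characterize the limit of the minimax regret divided by $\sqrt n$, over all MDPs of diameter at most $D$, for all but countably many $D$ (Theorem 8). This result involves no prior and no locality assumption.
- We bound the upper limit of this ratio by $\sqrt{(1+32D/27)SA}$ for every $D$ (Theorem 9).

The closest rigorous work is Adusumilli (2025), who treats Bayes and minimax risk for bandits under local asymptotics. Fan and Glynn (2021) and Kuang and Wager (2024) derive diffusion limits of particular bandit policies. Hennig (2011) and Cox et al. (2025) study HJB equations for Bayesian control problems that are posed in continuous time from the start. For episodic MDPs, Lee and Oh (2026) reduce the logarithmic factors in the regret but do not remove them. Borrowed proof techniques are credited where they are used.

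## 2 Bayesian Reinforcement Learning

Let $E$ be the set of the $SA$ state–action pairs $e=(x,a)$. An environment $P=(P_e)_{e\in E}$ gives, for each pair, the joint law of the reward and the next state. Until Section 5, rewards lie in a fixed finite subset of $[0,1]$. We write $r_e$ for the mean reward and $P_eu$ for the mean of a function $u$ of the outcome.

In round $i$, the learner is in state $x_i$, plays a pair $e_i$ at that state, and observes the reward $X_i$ and the state $x_{i+1}$. Policies may be randomized and may use the whole history. Given a prior on the environment, let
$$w_n=\sup_{\text{policies}}\ \mathbb E\sum_{i=1}^nX_i .$$
The initial state is arbitrary.

For a reward vector $f\in\mathbb R^E$, the Bellman equation for the gain $g$ and the bias $h$ is
$$g+h(x)=\max_a\{f_{(x,a)}+P_{(x,a)}h\}.\tag{1}$$
Write $\operatorname{sp}(h)=\max h-\min h$. We call $P$ **$D$-regular** if, for every $f\in[0,1]^E$, equation (1) has a solution with $\operatorname{sp}(h)\le D$.

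The diameter of $P$ is the maximum, over states $x,y$, of the least expected time needed to go from $x$ to $y$. If it is at most $D$, then (1) has a solution (Lattimore and Szepesvári, 2020, Theorem 38.2). Applying $h(x)\ge -g+P_eh$ along a fastest route gives
$$\operatorname{sp}(h)\le gD\le D\qquad\text{for } f\in[0,1]^E,\tag{2}$$
so $P$ is $D$-regular. An episodic MDP that returns to a fixed initial state every $H$ steps is $H$-regular.

The **flows** of $P$ form the polytope
$$\Omega(P)=\Big\{\omega\ge0:\ \sum_e\omega_e=1,\quad \sum_a\omega_{(y,a)}=\sum_e\omega_eP_e(\text{next state}=y)\ \text{ for all }y\Big\}.$$
Averaging (1) against a flow shows that $g=\max_{\omega\in\Omega(P)}\omega\cdot f$. The maximum is attained by a stationary law of a greedy policy. We write $g(P)$ for the gain when $f=r$. The regret in $P$ is $ng(P)-\mathbb E\sum_iX_i$.

A **center** is a $D$-regular environment $P$ together with a solution $(g,h)$ of (1) for $f=r$, with $\operatorname{sp}(h)\le D$. Its gaps, centered temporal differences and variances are
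$$\Delta_e=g+h(x)-r_e-P_eh\ge0,\qquad \zeta_e(X,y)=X+h(y)-r_e-P_eh,\qquad \sigma_e^2=P_e\zeta_e^2 .$$
For a flow, $\Delta\cdot\omega=g-r\cdot\omega$. If $N_e$ counts the plays of $e$, every trajectory satisfies
$$\sum_{i=1}^nX_i=ng+\sum_{i=1}^n\zeta_{e_i}(X_i,x_{i+1})-\Delta\cdot N+h(x_1)-h(x_{n+1}).\tag{3}$$

We denote the true environment by $Q$, and its Hellinger distance from the center by $\eta_e=\|\sqrt{Q_e}-\sqrt{P_e}\|_2$. The identity $Q_e-P_e=2\sqrt{P_e}(\sqrt{Q_e}-\sqrt{P_e})+(\sqrt{Q_e}-\sqrt{P_e})^2$ gives
$$|(Q_e-P_e)u|\le2\eta_e\sqrt{\operatorname{Var}(u)}+\operatorname{sp}(u)\,\eta_e^2 .\tag{4}$$
By symmetry, the variance may be taken under either law.

Throughout, $C$ denotes a constant that depends only on quantities held fixed as $n\to\infty$. Statements about sequences also hold along any infinite set of horizons.

## 3 Continuous Limits of Bayesian Reinforcement Learning

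### 3.1 An illustrative example

Take two states and two actions. The action *stay* pays a Bernoulli$(1/2)$ reward and changes the state with a small probability $p_n>0$. The action *move* pays nothing and always changes the state. The diameter is one, $g=1/2$ and $h=0$.

Add $\theta_x/\sqrt n$ to the mean reward of *stay* in state $x$. A learner who always stays gains $(\theta_1+\theta_2)/(2\sqrt n)$ per round in the long run. A learner who insists on state 1 gains about $\theta_1/\sqrt n$, but pays $1/2$ for each return trip. If $p_n\to0$ and $\sqrt n\,p_n\to a\in[0,\infty]$, then $\sqrt n$ times the change in the optimal gain tends to
$$G(\theta)=\max\Big\{\frac{\theta_1+\theta_2}2,\ \theta_1-\frac a2,\ \theta_2-\frac a2\Big\}.$$

For $a=0$ this is a two-armed bandit, and for $a=\infty$ the learner has no choice to make. The kernels have the same limit for every $a$. Thus the limiting kernel does not determine the limiting problem, and we must keep track of the function $G$.

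### 3.2 From reinforcement learning to the HJB equation

Let $(P_n,g_n,h_n)$ be centers with a common $D$. Define
$$G_n(b)=\max_{\omega\in\Omega(P_n)}\omega\cdot(b-\sqrt n\,\Delta_n),\qquad b\in\mathbb R^E .$$
This is $\sqrt n$ times the change in gain when the bonus $b/\sqrt n$ is added to the rewards. We say that the centers **converge to $(G,\sigma)$** if $G_n\to G$ pointwise and $\sigma_n\to\sigma$.

**Lemma 1.** *Every sequence of $D$-regular centers has a convergent subsequence. The convergence of $G_n$ is locally uniform, and every limit has the form*
$$G(b)=\max_{1\le k\le K}\{\omega^k\cdot b-c_k\},$$
*with probability vectors $\omega^k$ and costs $c_k\in[0,\infty)$.*

See Appendix A for the proof. We regard the pairs $(\omega^k,c_k)$ as arms. For a probability vector $\pi$ on the arms, put $\omega(\pi)=\sum_k\pi_k\omega^k$ and $c(\pi)=\sum_k\pi_kc_k$. The **limiting bandit** with parameter $\theta\in\mathbb R^E$ has observations
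$$dq_e=\omega_e(\pi)\,dt,\qquad ds_e=\theta_e\,\omega_e(\pi)\,dt+\sigma_e\sqrt{\omega_e(\pi)}\,dB_e,\tag{5}$$
started from zero, where the $B_e$ are independent Brownian motions. Its reward is $\int_0^1[\theta\cdot\omega(\pi)-c(\pi)]\,dt$.

The corresponding quantities in the MDP are
$$q^n_e(t)=\frac1n\sum_{i\le nt}\mathbf 1_{e_i=e},\qquad s^n_e(t)=\frac1{\sqrt n}\sum_{i\le nt}\mathbf 1_{e_i=e}\,\zeta_e(X_i,x_{i+1}),\qquad \theta^n_e=\sqrt n\,Q_e\zeta_e .$$
By (4),
$$|\theta_e^n|\le\sqrt n\,\big(2\eta_e\sigma_{n,e}+(D+1)\eta_e^2\big)\le C\sqrt n\,\eta_e .\tag{6}$$

A sequence of priors on $Q$ is **local, with limit $\rho$**, if the following conditions hold.

1. The variables $L_n=\sqrt n\max_e\eta_e$ satisfy $\sup_n\mathbb EL_n^2<\infty$.
2. The law of $\theta^n$ converges to $\rho$.
3. The posterior mean of $\theta^n$ is $\mu(s^n,q^n)+o(1)$, uniformly over histories. Here $\mu(s,q)$ is the posterior mean of $\theta\sim\rho$ given independent observations $s_e\sim\mathcal N(q_e\theta_e,q_e\sigma_e^2)$, and
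$$|\mu(s,q)-\mu(s',q')|\le C\big(|s-s'|+(1+|s|)|q-q'|\big).\tag{7}$$

By (6), $\rho$ is carried by $\Theta_\sigma=\{\theta:\theta_e=0\text{ whenever }\sigma_e=0\}$.

The Bayesian problem for the limiting bandit is
$$\begin{aligned}v_\rho(t,s,q)=\sup_\pi\ &\mathbb E\int_t^1\big[\mu(s(\tau),q(\tau))\cdot\omega(\pi_\tau)-c(\pi_\tau)\big]\,d\tau\\ \text{s.t.}\quad&dq_e=\omega_e(\pi)\,d\tau,\qquad ds_e=\mu_e\,\omega_e(\pi)\,d\tau+\sigma_e\sqrt{\omega_e(\pi)}\,dB_e .\end{aligned}\tag{8}$$
The supremum is over progressively measurable controls on arbitrary filtered spaces carrying $B$. By linear programming duality, the least cost $\varphi(\omega)=\min\{c(\pi):\omega(\pi)=\omega\}$ is the convex conjugate of $G$. Hence $v_\rho$ does not depend on how $G$ is represented.

The HJB equation of (8) is
$$\partial_tv+G\Big(\big(\mu_e+\partial_{q_e}v+\mu_e\partial_{s_e}v+\tfrac12\sigma_e^2\partial_{s_e}^2v\big)_{e\in E}\Big)=0,\qquad v(1,s,q)=0.\tag{9}$$
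Our proofs use the representation (8) and require no smoothness of $v_\rho$.

**Theorem 2.** *Suppose that $D$-regular centers converge to $(G,\sigma)$ and that the priors are local with limit $\rho$. Then*
$$w_n=ng_n+\sqrt n\,v_\rho(0,0,0)+o(\sqrt n).$$

The proof is given in Appendix D. With one state, $G$ is a maximum over actions, and (9) is the equation of Zhu, Izzo and Ying (2022) after recentering.

### 3.3 Two families of priors

**Lemma 3 (Dirichlet priors).** *Let the centers converge, and fix $\beta_e>0$. Let the $Q_e$ be independent, with $Q_e\sim\operatorname{Dirichlet}(\beta_en\,P_{n,e})$ on the support of $P_{n,e}$. These priors are local, with*
$$\rho=\bigotimes_e\mathcal N(0,\sigma_e^2/\beta_e),\qquad \mu_e(s,q)=\frac{s_e}{\beta_e+q_e}.$$

The exact posterior has order $S^2A$ parameters, but only $2SA$ statistics remain in the limit.

**Lemma 4 (Correlated priors).** *Let the centers converge, and let $\rho$ have compact support in $\Theta_\sigma$. Draw $\theta\sim\rho$ and set*
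$$Q_e\propto P_{n,e}\exp\big(\theta_e\zeta_e/(\sigma_e^2\sqrt n)\big),$$
*with $Q_e=P_{n,e}$ if $\sigma_e=0$. These priors are local with limit $\rho$. Moreover, $L_n$ is bounded and $\theta^n\to\theta$ uniformly.*

Both lemmas are proved in Appendix A.

## 4 Approximate Bayes-optimal policy

A **simple policy** $p$ for the limiting bandit divides $[0,1]$ into $M$ equal periods. At the start of each period, it draws $\pi$ from a fixed finite set and holds it for that period. The probabilities depend on the period and on $(s,q)$, and are continuous in $s$. Let $V_p(\theta)$ be its expected reward under (5).

**Lemma 5.** *For the limit $\rho$ of any local priors, $v_\rho(0,0,0)=\sup_p\int V_p\,d\rho$, where $p$ ranges over simple policies.*

See Appendix A for the proof.

In general, the optimizer is not the greedy rule of Zhu, Izzo and Ying (2022, Theorem 6), which can fail when $\sigma\neq0$. Consider a known arm of mean zero and a normal arm whose posterior mean $\mu_0$ is slightly negative. Greedy play earns zero. Sampling the normal arm until time $1/2$ and then committing earns $\frac12\mu_0+\frac12\mathbb E\mu_{1/2}^+>0$.

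To carry a simple policy over to the MDP, we steer the visit frequencies with reward bonuses. Steering by online updates of the reward is a known device in constrained reinforcement learning (Miryoosefi et al., 2019). Here it must cost only $o(\sqrt n)$, although the planner uses the wrong kernel.

Let $J=\lceil\log^4n\rceil$. Choose $\Lambda=\Lambda_n\to\infty$ with $\Lambda\le\log n$ and $\sup_{\|b\|_2\le\Lambda}|G_n(b)-G(b)|\to0$.

> **Algorithm 1.** Split the $n$ rounds into $M$ periods of nearly equal length. Set $\bar q=0$. In each period:
>
> 1. Draw $\pi$ according to $p$ at $(s^n,\bar q)$. Set $\omega=\omega(\pi)$ and $b=0$.
> 2. Split the period into $J$ blocks of nearly equal length. In a block of length $\ell$:
>    - Solve (1) for the kernel $P_n$ and the rewards $r_n+b/\sqrt n$, with a bias of span at most $3D$. Play the greedy policy.
>    - Let $N$ be the counts in this block. Replace $b$ by the projection of $b-\Lambda\sqrt J\,(N-\ell\omega)/n$ onto $\{\|b\|_2\le\Lambda\}$.
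> 3. Replace $\bar q$ by $\bar q+\omega/M$.

The policy $p$ does not depend on $n$. The remaining planning consists of $MJ$ average-reward problems.

For Section 5, we must allow rarely used pairs to be poorly known. Given $L\ge1$ and weights $1\le z_e\le\sqrt n$, we say that $Q$ is **$(z,L)$-near** the center $P$ if
$$\sqrt n\,\eta_e\le Lz_e^{5/6}\quad(e\in E),\qquad\quad \omega\cdot z\le L(1+\sqrt n\,\Delta\cdot\omega)\quad(\omega\in\Omega(P)).\tag{10}$$
For $z\equiv1$, this only says that $\eta_e\le L/\sqrt n$.

A sequence $Q_n$ has **local parameter $\theta$** if each $Q_n$ is $(z_n,L)$-near $P_n$ for a fixed $L$, and each pair $e$ is of one of two kinds:

- $z_{n,e}$ is bounded and $\theta_e^n\to\theta_e$;
- $z_{n,e}\to\infty$ and $\theta_e=0$.

**Theorem 6.** *Let $D$-regular centers converge to $(G,\sigma)$, and let $Q_n$ have local parameter $\theta$.*

*(a) For every simple policy $p$, the expected reward of Algorithm 1 in $Q_n$ is at least $ng_n+\sqrt n\,V_p(\theta)-o(\sqrt n)$.*

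*(b) If the $Q_n$ are $D'$-regular for a fixed $D'$, then $\sqrt n\,(g(Q_n)-g_n)\to G(\theta)$.*

The proof is given in Appendix C. It rests on the next lemma, which takes the place of a mixing assumption.

**Lemma 7.** *Let $P$ be a center and let $\|f\|_\infty\le1$. Let $(g+\gamma,h_f)$ solve (1) for the rewards $r+f$, with $\operatorname{sp}(h_f)\le3D$ and gaps $\Delta^f$. Run any policy in any environment $Q$ for $\ell$ rounds, with counts $N$. Put*
$$\mathcal R=(f-\Delta+\Delta^f)\cdot N-\ell\gamma,\qquad U=\mathbb E\,(|f|+\Delta)\cdot N+\ell|\gamma|,\qquad I=\sum_e\eta_e^2\,\mathbb EN_e .$$
*For every $\varepsilon\in(0,1]$,*
$$\mathbb E|\mathcal R|\le\varepsilon U+C(1+I)/\varepsilon,$$
*where $C$ depends only on $D$.*

See Appendix B for the proof. The difference $h_f-h$ acts as a corrector, as in the perturbed test function method of Evans (1989). It can be of order one even when $f$ is of order $n^{-1/2}$, as happens in Section 3.1. What we use is that its total variance is small along any trajectory of low regret. Related variance estimates appear in Azar et al. (2017) and Zhang and Ji (2019).

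## 5 Minimax regret from the limiting HJB equation

### 5.1 The exact constant

Let $R_n(D)$ be the minimax expected regret over all initial states and all MDPs with $S$ states, $A$ actions, rewards in $[0,1]$ and diameter at most $D$. We assume that this class is nonempty.

The learner can round each reward randomly to $\{0,1\}$, preserving its mean. Thus $R_n(D)$ is unchanged if we restrict to the subclass $\mathcal M_D$ with rewards in $\{0,1\}$.

For a limit $(G,\sigma)$, define its largest Bayesian regret
$$\mathcal W(G,\sigma)=\sup_\rho\Big\{\int G\,d\rho-v_\rho(0,0,0)\Big\},$$
where $\rho$ ranges over finitely supported laws on $\Theta_\sigma$. Let $\mathcal W^*(D)$ be the supremum of $\mathcal W(G,\sigma)$ over all subsequential limits of centers in $\mathcal M_D$.

**Theorem 8.** *Fix $S$ and $A$. For all $D<D'$,*
$$\limsup_{n\to\infty}\frac{R_n(D)}{\sqrt n}\le\mathcal W^*(D)\le\liminf_{n\to\infty}\frac{R_n(D')}{\sqrt n}.$$
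*Consequently, $R_n(D)/\sqrt n\to\mathcal W^*(D)$ for all but countably many $D$.*

The proof is given in Appendix E.

### 5.2 An explicit bound

**Theorem 9.** *For all fixed $S$, $A$ and $D$,*
$$\limsup_{n\to\infty}\frac{R_n(D)}{\sqrt n}\le\mathcal W^*(D)\le\sqrt{\Big(1+\frac{32}{27}D\Big)SA}.$$
*For the subclass of MDPs that also have a bias of span at most $H$, the corresponding upper limit is at most $\sqrt{(1+2H)SA}$, whatever the finite value of $D$.*

The proof is given in Appendix F.

For $S\ge3$, $A\ge2$, $D\ge6+2\log_AS$ and $n\ge DSA$, it is known that $R_n(D)\ge c\sqrt{DSAn}$ with a universal $c>0$ (Jaksch et al., 2010; Lattimore and Szepesvári, 2020, Theorem 38.7). In this range, $R_n(D)$ is therefore within universal constant factors of $\sqrt{DSAn}$ once $n\ge n_0(S,A,D)$.

## 6 Discussion

The limit has three consequences for MDPs of bounded diameter.

- **Planning separates from learning.** Navigation enters (9) only through the Hamiltonian $G$. Uncertainty enters through one scalar Gaussian experiment per state–action pair.
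- **The worst case is local.** Outside countably many values of $D$, priors of width $n^{-1/2}$ around suitable centers are asymptotically least favorable.
- **Logarithms are unnecessary for large $n$.** The logarithmic factors in earlier upper bounds are not part of the leading term of the minimax expected regret.

The results are asymptotic, and we give no rate of convergence. We have no closed form for $\mathcal W^*(D)$, and we do not claim that (9) or the minimax policy can be computed in time polynomial in $SA$. Theorem 2 covers episodic centers, but Theorems 8 and 9 require bounded diameter.

## Appendices

### A Proofs of Lemmas 1, 3, 4 and 5

**Proof of Lemma 1.** A vertex of $\Omega(P_n)$ is determined by its support. Allowing repetitions, list the vertices as $\omega_n^k$, $k\le2^{|E|}$, with $\Delta_n\cdot\omega_n^1=0$. Along a subsequence, $\omega_n^k\to\omega^k$, $\sqrt n\,\Delta_n\cdot\omega_n^k\to c_k\in[0,\infty]$, and $\sigma_n$ converges. Discarding the indices with $c_k=\infty$ gives the formula. Each $G_n$ is 1-Lipschitz for the supremum norm, so the convergence is locally uniform. ∎

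**Proof of Lemma 3.** Summing over outcomes $o$ in the support of $P_{n,e}$,
$$\mathbb E\eta_e^2\le\sum_o\frac{\operatorname{Var}Q_e(o)}{P_{n,e}(o)}\le\frac Cn .$$
Write $Q_e(o)=\Gamma_o/\sum_{o'}\Gamma_{o'}$, with independent gamma variables of shapes $\beta_enP_{n,e}(o)$. The variable $n^{-1/2}\sum_o\zeta_e(o)\Gamma_o$ has mean zero, variance $\beta_e\sigma_{n,e}^2$, and $j$th cumulant $O(n^{1-j/2})$. Also $n^{-1}\sum_o\Gamma_o\to\beta_e$ in probability. Hence $\theta_e^n$ converges in law to $\mathcal N(0,\sigma_e^2/\beta_e)$.

By conjugacy, the posterior mean of $\theta_e^n$ is exactly $s_e^n/(\beta_e+q_e^n)$. This is also the Gaussian posterior mean, and it satisfies (7). ∎

**Proof of Lemma 4.** Since $\zeta_e$ is bounded, $Q_e/P_{n,e}=1+O(n^{-1/2})$ on the support of $P_{n,e}$. If $\sigma_e>0$, then $\theta_e^n=\theta_e\sigma_{n,e}^2/\sigma_e^2+O(n^{-1/2})$. Let $\psi_{n,e}$ be the cumulant generating function of $\zeta_e$ under $P_{n,e}$. The posterior density with respect to $\rho$ is proportional to
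$$\exp\sum_{e:\,\sigma_e>0}\Big[\frac{\theta_es^n_e}{\sigma_e^2}-q^n_e\,n\,\psi_{n,e}\Big(\frac{\theta_e}{\sigma_e^2\sqrt n}\Big)\Big].$$
The coefficient of $q_e^n\in[0,1]$ converges uniformly to $\theta_e^2/(2\sigma_e^2)$. So the ratio of this posterior to the Gaussian one tends to one uniformly. The derivatives of $\mu$ are posterior covariances of bounded functions, which gives (7). ∎

**Proof of Lemma 5.** For a simple policy, the $\rho$-mixture of (5) solves the equation in (8), by the innovations theorem. That equation has a unique solution by (7). Thus $\int V_p\,d\rho$ is the reward of $p$ in (8).

Conversely, take any control $\pi$. Let $\pi'$ equal, on each period after the first, the average of $\pi$ over the previous period, rounded to a finite grid. Then $\mathbb E\int_0^1|\pi-\pi'|\,dt\to0$ as the periods and the grid are refined. The drifts of the two solutions differ by at most
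$$C|s-s'|+C(1+|s|)(|q-q'|+|\omega-\omega'|),$$
and $|\sqrt{\omega_e}-\sqrt{\omega_e'}|^2\le|\omega_e-\omega_e'|$. The inequalities of Doob and Gronwall give $\mathbb E\sup_t|s-s'|\to0$. The reward equals $\mathbb E[\sum_es_e(1)-\int_0^1c(\pi)\,dt]$, so the rewards converge.

Among controls with these periods and this grid, backward induction gives an optimal Markov policy. Its action values are continuous in $s$ by (7). Replacing each maximum by a softmax at temperature $\tau$ gives a simple policy, and loses at most $M\tau$ times the logarithm of the grid size. Let $\tau\to0$. ∎

### B Proof of Lemma 7

Let $u=h_f-h$, shifted so that $-4D\le u\le0$. Subtracting the definitions of the two gaps gives, for $e=(x,a)$,
$$u(x)-P_eu=f_e-\Delta_e+\Delta_e^f-\gamma.\tag{B.1}$$
Therefore
$$\mathcal R=u(x_1)-u(x_{\ell+1})+\sum_i\big(u(x_{i+1})-Q_{e_i}u\big)+\sum_i(Q_{e_i}-P_{e_i})u .$$
Put $\mathcal V=\mathbb E\sum_i\operatorname{Var}_{Q_{e_i}}(u)$ and $T=\mathbb E\sum_i|(Q_{e_i}-P_{e_i})u|$. The first sum in $\mathcal R$ is a martingale. Using (4) and the Cauchy–Schwarz inequality,
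$$\mathbb E|\mathcal R|\le4D+\sqrt{\mathcal V}+T,\qquad T\le2\sqrt{I\mathcal V}+4DI.\tag{B.2}$$

Telescoping $u^2$ gives
$$\mathcal V\le16D^2+\mathbb E\sum_i\big[u(x_i)^2-(Q_{e_i}u)^2\big].$$
For $\alpha\in[-4D,0]$ and any $\beta$, we have $\alpha^2-\beta^2\le2\alpha(\alpha-\beta)\le8D(\beta-\alpha)^+$. By (B.1) and $\Delta^f\ge0$,
$$(Q_eu-u(x))^+\le|(Q_e-P_e)u|+|f_e|+\Delta_e+|\gamma| .$$
Hence $\mathcal V\le16D^2+8D(T+U)$. With (B.2), this gives $\mathcal V\le C(1+I+U)$, and then
$$\mathbb E|\mathcal R|\le C\Big(1+I+\sqrt{(1+I)U}\Big)\le\varepsilon U+C(1+I)/\varepsilon.\qquad∎$$

### C Proof of Theorem 6

We drop the index $n$ from $\Delta$ and $z$. For a run of at most $n$ rounds with counts $N$, put $\kappa=\mathbb E\Delta\cdot N/\sqrt n$.

**Step 1: poorly known pairs.** Consider any policy. Apply Lemma 7 with $f=z/(L\sqrt n)$ and $\varepsilon=1/2$. By (10), $0\le\gamma\le n^{-1/2}$. With $Y=\mathbb Ef\cdot N$, we obtain
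$$Y\le\sqrt n(1+\kappa)+\tfrac12\big(Y+\sqrt n(1+\kappa)\big)+C(1+I).$$
Since $z_e\le\sqrt n$, (10) also gives $I\le L^2n^{-2/3}\,\mathbb Ez\cdot N=L^3n^{-1/6}Y$. For large $n$, it follows that
$$\mathbb Ez\cdot N\le Cn(1+\kappa),\qquad I\le Cn^{1/3}(1+\kappa).\tag{C.1}$$

If $z_e\to\infty$, then $|\theta_e^n|\le Cz_e^{5/6}=o(z_e)$ by (6). Thus
$$\frac1n\sum_e|\theta_e^n-\theta_e|\,\mathbb EN_e+\frac1n\sum_{e:\,z_e\to\infty}\mathbb EN_e=o(1)(1+\kappa).\tag{C.2}$$

**Step 2: one period.** Fix the initial state of a period and the choice $\pi$, and let $\omega=\omega(\pi)$. Let block $j$ have length $\ell_j$, counts $N^j$ and bonus $b^j$. Put $y^j=N^j-\ell_j\omega$, $N=\sum_jN^j$ and $m=\sum_j\ell_j$.

Projected gradient descent, started at zero with step $\alpha$ on a ball of radius $\Lambda$, has regret at most $\Lambda^2/(2\alpha)+\frac\alpha2\sum_j\|y^j\|_2^2$ (Zinkevich, 2003). Here $\alpha=\Lambda\sqrt J/n$ and $\|y^j\|_2\le Cn/J$. So
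$$\sum_jb^j\cdot y^j\le-\Lambda\|N-m\omega\|_2+C\Lambda n/\sqrt J,$$
and the last term is $o(n)$.

In block $j$, apply Lemma 7 conditionally on the past, with $f=b^j/\sqrt n$ and $\varepsilon=n^{-1/12}$. The policy is greedy, so $\Delta^f\cdot N^j=0$. Also $\sqrt n\,\gamma=G_n(b^j)\ge b^j\cdot\omega-c(\pi)-o(1)$. Hence
$$\Delta\cdot N^j\le\frac{b^j\cdot y^j+\ell_j(c(\pi)+o(1))}{\sqrt n}+|\mathcal R_j|,$$
and
$$\sum_j\mathbb E|\mathcal R_j|\le\varepsilon\sqrt n(\kappa+2\Lambda)+C(J+I)/\varepsilon .$$
Summing over the blocks gives
$$(1-n^{-1/12})\,\kappa+\frac\Lambda n\,\mathbb E\|N-m\omega\|_2\le\frac{c(\pi)}M+o(1)+Cn^{-5/12}I.\tag{C.3}$$
This inequality holds uniformly over all environments $Q$.

For $Q_n$, (C.1) bounds the last term by $o(1)(1+\kappa)$. Since $\Lambda\to\infty$,
$$\kappa\le c(\pi)/M+o(1),\qquad N/n\to\omega/M\ \text{ in }L^1.\tag{C.4}$$

**Step 3: part (a).** Over the period, the increment of $s^n_e$ is $\theta_e^nN_e/n$ plus a martingale. These martingales are orthogonal, have jumps $O(n^{-1/2})$, and have predictable variances $N_e\operatorname{Var}_{Q_e}(\zeta_e)/n$.

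If $z_e$ is bounded, then $\operatorname{Var}_{Q_e}(\zeta_e)\to\sigma_e^2$. Otherwise $\omega_e=0$, by (C.2) and (C.4). The martingale central limit theorem now shows that the increment converges in law to
$$\bigotimes_e\mathcal N(\theta_e\omega_e/M,\ \sigma_e^2\omega_e/M).$$

There are finitely many initial states and choices of $\pi$, and this limit does not depend on the state. The decision probabilities are continuous in $s$. By induction over the periods, the joint law of the choices and increments converges to its law under (5).

Given the past and $\pi$, a period contributes
$$\mathbb E\theta^n\cdot N/n-\kappa\ge(\theta\cdot\omega(\pi)-c(\pi))/M-o(1)$$
to the expectation of $(\sum_i\zeta_{e_i}-\Delta\cdot N)/\sqrt n$. Summing over periods and using (3) proves (a).

**Step 4: part (b).** For any policy over $n$ rounds, let $F_n=(\mathbb E\sum_iX_i-ng_n)/\sqrt n$. Use (3) and (C.2), and then Lemma 7 with $f=\theta/\sqrt n$ and $\varepsilon=n^{-1/12}$. This gives
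$$F_n=\frac{\mathbb E\theta\cdot N}n-\kappa+o(1)(1+\kappa)=G(\theta)-\frac{\mathbb E\Delta^f\cdot N}{\sqrt n}+o(1)(1+\kappa).$$
For the greedy policy of $r_n+f$, comparing the two expressions shows that $\kappa$ is bounded. Hence $F_n\to G(\theta)$ for that policy.

For an optimal $n$-round policy in $Q_n$, $F_n$ is therefore bounded below. The first expression then shows that $\kappa$ is bounded, and the second gives $F_n\le G(\theta)+o(1)$. Finally, the optimal $n$-round reward differs from $ng(Q_n)$ by at most $D'$. ∎

### D Proof of Theorem 2

It suffices to prove each inequality along a further subsequence of an arbitrary subsequence.

**Lower bound on $w_n$.** Fix a simple policy $p$. Let $F_n(Q)$ be the normalized reward of Algorithm 1 in $Q$, as in Step 4 above. Since $I\le L_n^2$, inequalities (6) and (C.3) give
$$F_n(Q)\ge-C(1+L_n+n^{-5/12}L_n^2).$$
The right side is uniformly integrable under the priors.

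By tightness and Skorokhod's theorem, we may assume that $L_n$ converges and that $\theta^n\to\theta\sim\rho$, almost surely. The sequence of environments then has local parameter $\theta$, with $z\equiv1$. Theorem 6(a) and Fatou's lemma give $\liminf\mathbb EF_n\ge\int V_p\,d\rho$. Lemma 5 completes this direction.

**Upper bound on $w_n$.** Take deterministic Bayes-optimal policies, and let expectations include the prior. Put $k^n(t)=\sqrt n\,\Delta_n\cdot q^n(t)$. By (3),
$$\frac{w_n-ng_n}{\sqrt n}=\mathbb E\sum_es_e^n(1)-\mathbb Ek^n(1)+o(1).\tag{D.1}$$
The first term on the right is at most $\mathbb E\|\theta^n\|_\infty\le C$. The left side is bounded below by the first part of the proof. Hence $\mathbb Ek^n(1)\le C$.

By the third condition on the priors,
$$s_e^n(t)=\int_0^t\mu_e(s^n(\tau-),q^n(\tau-))\,dq_e^n(\tau)+M_e^n(t)+o(1),$$
where the $M_e^n$ are orthogonal martingales with jumps $O(n^{-1/2})$. By the first condition, $\langle M_e^n\rangle-\sigma_e^2q_e^n\to0$ in $L^1$, uniformly in $t$.

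Since $\mu$ has linear growth, the inequalities of Burkholder and Gronwall bound $\sup_t|s^n(t)|$ in $L^4$. Thus $(s^n,q^n)$ is tight, with continuous limit points. Pass to a limit $(s,q)$, jointly with limits $k(t)$ of $k^n(t)$ at rational times. By uniform integrability, the processes $s_e-\int\mu_e\,dq_e$ are orthogonal continuous martingales in the filtration of $(s,q)$, with brackets $\sigma_e^2q_e$.

It remains to identify the cost. Fix rational $t<t'$ and a rational vector $b$. Apply Lemma 7 on the corresponding rounds, conditionally on $Q$ and the past, with $f=b/\sqrt n$ and $\varepsilon=n^{-1/4}$. The averages of $U$ and $I$ are $O(\sqrt n)$ and $O(1)$, so $\mathbb E|\mathcal R|=o(\sqrt n)$. Since $\Delta^f\ge0$, almost surely
$$b\cdot(q(t')-q(t))-(k(t')-k(t))\le(t'-t)\,G(b).$$
Taking the supremum over $b$ gives
$$k(t')-k(t)\ge(t'-t)\,\varphi\Big(\frac{q(t')-q(t)}{t'-t}\Big).$$

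The path $q$ is Lipschitz, and $\varphi$ is nonnegative and lower semicontinuous. Summing over dyadic partitions and applying Fatou's lemma gives $k(1)\ge\int_0^1\varphi(\dot q)\,dt$.

Take a predictable version of $\dot q$. Let $\pi_t$ be the minimizer of least norm in the definition of $\varphi(\dot q(t))$. On an extension of the probability space, the martingale representation theorem makes $(s,q,\pi)$ admissible in (8). By (D.1),
$$\limsup\frac{w_n-ng_n}{\sqrt n}\le\mathbb E\sum_es_e(1)-\mathbb E\int_0^1c(\pi_t)\,dt\le v_\rho(0,0,0).\qquad∎$$

### E Proof of Theorem 8

In this appendix, $C$ depends only on $S$, $A$ and $D$.

An environment has diameter at most $D$ exactly when, for each state $y$, there is a function $T$ with values in $[0,D]$ such that
$$T(y)=0,\qquad T(x)\ge1+\min_aP_{(x,a)}T\quad(x\ne y).\tag{E.1}$$
Hence $\mathcal M_D$ is compact and semialgebraic.

We prove the upper bound for any nonempty $\mathcal M\subset\mathcal M_D$, with a bias fixed for each member. Let $\mathcal W^*(\mathcal M)$ be the supremum of $\mathcal W$ over the subsequential limits of these centers. Write $\mathsf R_t$ for the sum of the true environment's own gaps over the first $t$ rounds. It is nondecreasing in $t$. By (3), at any bounded stopping time its expectation differs from the expected regret by at most $D$.

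#### E.1 Localization

The following policy uses the doubling episodes of Jaksch et al. (2010). As in MOSS (Audibert and Bubeck, 2009), its bonus depends on the ratio of the horizon to the count.

**Lemma E.1.** *For every horizon $m$, there is a policy with the following properties in every $Q\in\mathcal M$, where $g=g(Q)$.*

*(i) $\mathbb E\mathsf R_m\le C\sqrt m$.*

*(ii) It outputs $\hat g\in[0,2]$ with $\mathbb E(\hat g-g)^+\le C/\sqrt m$ and $\mathbb E[((g-\hat g)^+)^2]\le C/m$.*

*(iii) It outputs weights $z\in[1,\sqrt m]^E$ and, for each $L_1\ge1$, a set $\mathcal C\subset\mathcal M$ with $\mathbb P(Q\notin\mathcal C)\le C/L_1+C/m$. At horizon $m$, every member of $\mathcal C$ is $(z,2L_1)$-near every member of $\mathcal C$.*

*Proof.* We may assume that $m$ is large.

*Initial sampling.* Play uniformly random actions for $m_0=\lceil m^{2/5}\rceil$ rounds. Each window of $\lceil2D\rceil+1$ rounds contains any given pair with conditional probability at least $A^{-\lceil2D\rceil-1}/2$. So the event $\mathcal G$ that every pair is played at least $m^{1/3}$ times has probability at least $1-C/m$. Outside $\mathcal G$, play arbitrarily and output $\hat g=1$, $z\equiv1$ and $\mathcal C=\emptyset$.

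*Estimation errors.* Let $\hat Q_e(j)$ be the empirical law of the first $j$ outcomes in an i.i.d. sequence attached to $e$. Put $z(j)=(m/j)^{3/4}$ and
$$\xi=\max_{e,\ j\le m}\frac{\sqrt m\,\|\hat Q_e(j)-Q_e\|_1}{z(j)^{5/6}} .$$
By the inequalities of Doob and Burkholder, the maximum over $m2^{-i-1}<j\le m2^{-i}$ has $L^{12}$ norm at most $C2^{i/2}2^{-5i/8}$. Summing over $i$ gives $\mathbb E\xi^{12}\le C$.

Define $\xi'$ in the same way with the Hellinger distance. Its square is at most $\sum_o(\hat Q_e(j)(o)-Q_e(o))^2/Q_e(o)$, which has mean at most $C/j$. The same argument with Doob's $L^2$ inequality gives $\mathbb E\xi'\le C$.

*The policy on $\mathcal G$.* Proceed in episodes, ending an episode when the count of some pair has doubled since its start. At the start of an episode, put $z_e=z(N_e)\in[1,\sqrt m]$. Choose $\tilde Q\in\mathcal M_D$ minimizing
$$\max_e\|\tilde Q_e-\hat Q_e(N_e)\|_1/z_e^{5/6}.$$
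Solve (1) for $\tilde Q$, with its mean rewards increased by $z_e/\sqrt m$. Call the solution $(\tilde g,\tilde h)$, and play greedily.

We have $\operatorname{sp}(\tilde h)\le2D$ and $\|\tilde Q_e-Q_e\|_1\le2\xi z_e^{5/6}/\sqrt m$. Young's inequality gives
$$|(\tilde Q_e-Q_e)(X+\tilde h)|\le\frac{z_e}{2\sqrt m}+\Xi,\qquad \Xi=\frac{C\xi^6}{\sqrt m}.\tag{E.2}$$

*Analysis.* Output the final weights $z$, and let $\hat g$ be the least value of $\tilde g$ over the episodes. With these weights, define
$$\Gamma(P)=\max_{\omega\in\Omega(P)}\omega\cdot\Big(\frac z{2\sqrt m}-\Delta(P)\Big)\ge0 .$$
Average the Bellman inequality for $\tilde Q$ against a flow of $Q$, and use (E.2). Since the weights decrease over time,
$$\hat g\ge g+\Gamma(Q)-\Xi\qquad\text{on }\mathcal G.\tag{E.3}$$

Next, sum the Bellman equality along the trajectory, and use (E.2) again. The bonuses add up to at most
$$\frac{|E|}{\sqrt m}\sum_{j\le m}(2m/j)^{3/4}\le C\sqrt m .$$
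There are at most $C\log m$ episodes. In each, the terms in $\tilde h$ telescope up to a martingale. Writing $\tilde g_i$ for the gain in use in round $i$, we get
$$\mathbb E\,\mathbf 1_{\mathcal G}\sum_{m_0<i\le m}(\tilde g_i-X_i)\le C\sqrt m.\tag{E.4}$$
Since $\tilde g_i\ge\hat g\ge g-\Xi$, this proves (i).

Also $\mathbb E\mathbf 1_{\mathcal G}\sum_{m_0<i\le m}(X_i-g)\le D$. Adding this to (E.4) gives
$$\mathbb E\,\mathbf 1_{\mathcal G}(\hat g-g+\Xi)\le C/\sqrt m .$$
Together with (E.3) and $\mathbb E\xi^{12}\le C$, this proves (ii) and shows that $\mathbb E\mathbf 1_{\mathcal G}\Gamma(Q)\le C/\sqrt m$.

Let $\mathcal C$ consist of those $P\in\mathcal M$ for which $\Gamma(P)\le L_1/\sqrt m$ and each $P_e$ is within Hellinger distance $L_1z_e^{5/6}/\sqrt m$ of the final empirical law. Markov's inequality and the triangle inequality give (iii). ∎

#### E.2 The local minimax problem

Given a center $P\in\mathcal M$ and weights $z$, consider the minimax value of $\mathbb E\mathsf R_n$ over all initial states and all $Q\in\mathcal M$ that are $(z,L)$-near $P$. Let $\varrho_n(L)$ be the supremum of this value over $(P,z)$. Lemma E.1(i) gives $\varrho_n(L)\le C\sqrt n$.

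**Lemma E.2.** *For every fixed $L$, $\limsup_n\varrho_n(L)/\sqrt n\le\mathcal W^*(\mathcal M)$.*

*Proof.* Take $(P_n,z_n)$ attaining the upper limit. Pass to a subsequence along which the centers converge to some $(G,\sigma)$, and each $z_{n,e}$ is bounded or tends to infinity. By (6) and (10), any sequence of near environments has a further subsequence with a local parameter in a fixed box
$$\Theta=\{\theta:|\theta_e|\le L'\sigma_e\text{ for all }e\}.$$

Under any simple policy, the relative entropy between the laws at $\theta$ and $\theta'$ in $\Theta$ is at most $\sum_{e:\sigma_e>0}(\theta_e-\theta_e')^2/(2\sigma_e^2)$. By Pinsker's inequality, the regret functions $G-V_p$ are equicontinuous on $\Theta$.

Fix $\epsilon>0$, and take a finite net of $\Theta$ fine enough to approximate all these functions within $\epsilon$. By Lemmas 4 and 5, every prior on the net admits a simple policy with Bayesian regret at most $\mathcal W(G,\sigma)+\epsilon$. By the separating hyperplane theorem, some finite mixture of simple policies has regret at most $\mathcal W(G,\sigma)+2\epsilon$ at every point of the net. Its regret is then at most $\mathcal W(G,\sigma)+3\epsilon$ on $\Theta$.

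Run the corresponding mixture of copies of Algorithm 1. Suppose its worst regret over near environments exceeded $(\mathcal W(G,\sigma)+4\epsilon)\sqrt n$ infinitely often. A subsequence of the offending environments would have a local parameter in $\Theta$, contradicting Theorem 6. ∎

#### E.3 The upper bound

Fix $\epsilon,\delta\in(0,1/2)$ and $\lambda>0$. The policy has three stages.

1. Run the policy of Lemma E.1 for $m=\lfloor\epsilon n\rfloor$ rounds. Choose $L_1$ so that $\mathbb P(Q\notin\mathcal C)\le\delta$ for large $n$. At horizon $n$, the members of $\mathcal C$ are $(z,L)$-near each other, with $L=4L_1/\sqrt\epsilon$.
2. If $\mathcal C$ is nonempty, pick $P\in\mathcal C$. Run a policy that is within $1$ of the local minimax value for $(P,z)$. Stop as soon as the sum of $\hat g-X_i$ over this stage exceeds $\lambda\sqrt n$.
3. In any remaining rounds, run the policy of Lemma E.1 afresh, with horizon parameter $n$.

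Stage 1 costs at most $C\sqrt{\epsilon n}$.

On the event $Q\in\mathcal C$, stage 2 costs at most $\varrho_n(L)+1$. By (3), the sum monitored in that stage never exceeds
$$n(\hat g-g)^++\mathsf R_n+D+\max_{t\le n}|M_t|.$$
Here $\mathsf R_n$ refers to an uninterrupted run of the stage 2 policy, and $M$ is a martingale with bounded increments. By Lemma E.1(ii) and the inequalities of Doob and Markov, the probability that $Q\in\mathcal C$ and stage 2 stops early is at most $C/(\lambda\sqrt\epsilon)$. When it is reached, stage 3 has conditional expected cost at most $C\sqrt n$.

On the event $Q\notin\mathcal C$, the stopping rule bounds the conditional expected cost of stages 2 and 3 by $(\lambda+C)\sqrt n+n(g-\hat g)^+$.

Combining these bounds, and using Lemma E.1(ii) with the Cauchy–Schwarz inequality, we find that uniformly in $Q$
$$\frac{\mathbb E\mathsf R_n}{\sqrt n}\le\frac{\varrho_n(L)}{\sqrt n}+C\sqrt\epsilon+\frac C{\lambda\sqrt\epsilon}+(\lambda+C)\delta+C\sqrt{\delta/\epsilon}+o(1).$$
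Let $n\to\infty$ and apply Lemma E.2. Then let $\delta\to0$, $\lambda\to\infty$ and $\epsilon\to0$, in this order. The minimax regret over $\mathcal M$ is thus at most $(\mathcal W^*(\mathcal M)+o(1))\sqrt n$. Taking $\mathcal M=\mathcal M_D$ gives the first inequality of the theorem.

#### E.4 The lower bound

Let $(G,\sigma)$ be a subsequential limit of centers in $\mathcal M_D$. We first show that it is also a limit along all horizons. For an integer $j\ge1$ and real $t>0$, put
$$d_j(t)=\inf\Big\{\max_e|\sigma_e^2(P,h)-\sigma_e^2|+\sup_{\|b\|_\infty\le j}\Big|\max_{\omega\in\Omega(P)}\omega\cdot(b-t\Delta(P,h))-G(b)\Big|\Big\},$$
where the infimum is over centers in $\mathcal M_D$.

By (1), (E.1), Lemma 1 and the Tarski–Seidenberg theorem, $d_j$ is a semialgebraic function of $t$. It is therefore eventually monotone. It tends to zero along a sequence $t=\sqrt n\to\infty$, so $d_j(t)\to0$ as $t\to\infty$. A diagonal choice in $j$ gives centers $P_n\in\mathcal M_D$, defined for all $n$, that converge to $(G,\sigma)$.

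Now take a finitely supported $\rho$ on $\Theta_\sigma$, and the priors of Lemma 4. Their kernels differ from $P_n$ by $O(n^{-1/2})$. Multiplying the functions in (E.1) by $1+O(n^{-1/2})$ shows that these environments belong to $\mathcal M_{D'}$ for large $n$. By Theorem 6(b) and Theorem 2,
$$R_n(D')\ge n\,\mathbb Eg(Q)-w_n=\sqrt n\Big(\int G\,d\rho-v_\rho(0,0,0)\Big)+o(\sqrt n).$$
Taking suprema proves the second inequality.

Finally, $\mathcal W^*$ is nondecreasing, so it has at most countably many discontinuities. At every interior point of continuity, the two inequalities give the limit. ∎

### F Proof of Theorem 9

Let $(G,\sigma)$ be a limit of centers in $\mathcal M_D$, with the arms constructed in the proof of Lemma 1.

**Step 1: a bound for the limiting bandit.** We claim that
$$\mathcal W(G,\sigma)\le2\max_\pi\sum_e\sigma_e\sqrt{\omega_e(\pi)}.\tag{F.1}$$
The argument adapts the square-root potential that Lattimore and Szepesvári (2019) used for Thompson sampling.

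Let $\rho$ have atoms $\theta^j$, with posterior weights $p_j(s,q)$. Let arm $k(j)$ attain $G(\theta^j)$. In (8), use the feedback $\pi_k=\sum_{j:k(j)=k}p_j$, so that
$$\omega=\sum_jp_j\,\omega^{k(j)} .$$
Each $\omega_e$ is either identically zero, or positive and smooth. The coefficients are bounded and locally Lipschitz, so the equation has a solution.

Below, sums over pairs are restricted to those with $\sigma_e\omega_e>0$. Itô's formula gives
$$dp_j=p_j\sum_e(\theta_e^j-\mu_e)\frac{\sqrt{\omega_e}}{\sigma_e}\,dB_e .$$
In particular, $\sum_jp_jG(\theta^j)$ is a martingale. The costs $c_k$ cancel, and the Bayesian regret of this control equals
$$\mathbb E\int_0^1\sum_e\chi_e\,dt,\qquad \chi_e=\sum_jp_j\,\omega_e^{k(j)}(\theta_e^j-\mu_e).$$
Keeping only the term in $dB_e$ shows that $d\langle\omega_e\rangle\ge\chi_e^2\,\omega_e\sigma_e^{-2}\,dt$.

Let $\Phi=\sum_e\sigma_e\sqrt{\omega_e}$. The diffusion coefficients of $\omega_e$ are $O(\omega_e)$, so all the coefficients in the Itô expansion of $\Phi$ are bounded. Its drift is $-a_t$, where
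$$a_t\ge\frac18\sum_e\frac{\chi_e^2}{\sigma_e\sqrt{\omega_e}} .$$
By the Cauchy–Schwarz inequality, $(\sum_e\chi_e)^2\le8\Phi\,a_t$. With $y(t)=\mathbb E\Phi_t$, it follows that
$$\Big(\mathbb E\sum_e\chi_e\Big)^2\le-8\,y(t)\,y'(t).$$
Integrating over $[0,1]$ bounds the square of the Bayesian regret by $4y(0)^2$. This proves (F.1).

**Step 2: the variances.** Normalize $\min h_n=0$, and pass to a subsequence along which $(P_n,g_n,h_n)\to(P,g,h)$. Since the costs $c_k$ are finite, each $\omega=\omega(\pi)$ is a flow of $P$ supported on pairs of gap zero.

Draw $e=(x,a)\sim\omega$ and then $(X,y)\sim P_e$. The states $x$ and $y$ have the same law, $\mathbb EX=g$, and $\mathbb E[X-g+h(y)\mid e]=h(x)$. Therefore
$$\begin{aligned}\sum_e\omega_e\sigma_e^2&=\mathbb E(X-g+h(y))^2-\mathbb Eh(x)^2\\&=\mathbb E(X-g)^2+2\,\mathbb E\big[(X-g)h(y)\big]\le\tfrac14+2g(1-g)\operatorname{sp}(h).\end{aligned}$$
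The last step uses $(X-g)^+\le(1-g)X$.

By (F.1) and the Cauchy–Schwarz inequality,
$$\mathcal W(G,\sigma)\le\sqrt{SA\,\big(1+8g(1-g)\operatorname{sp}(h)\big)} .$$
By (2), $\operatorname{sp}(h)\le gD$, and $g^2(1-g)\le4/27$. With Theorem 8, this gives the first claim.

For the second claim, apply Section E.3 to the subclass, choosing biases of span at most $H$, and use $g(1-g)\le1/4$. ∎
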